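\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\tti}{2,\infty}
\newcommand{\dt}{\tilde d_{2,\infty}}
\newcommand{\diag}{\operatorname{diag}}
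\newcommand{\dist}{\operatorname{dist}}

\title{How the two-to-infinity distance between latent positions
depends on the embedding dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent positions in the random dot product graph (RDPG) and its generalization
(GRDPG) are commonly compared by the largest displacement of a vertex after the
best orthogonal alignment. Appending columns of zeros to the latent positions
changes neither the network model nor the Frobenius Procrustes distance, but it
can change this two-to-infinity distance. In this paper, we determine by how
much. For networks on $n$ vertices, the worst-case number of zero columns needed
to bring the distance within a factor $1+\epsilon$ of its limit is of order
$\min\{\sqrt n,\epsilon^{-2}\log(e+\epsilon^4n)\}$. With $k$ columns, the
worst-case ratio to the limit falls short of $\sqrt2$ by an amount of order
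$n^{-1/k}$. The limit is the value of a semidefinite program, and we show that the
resulting approximation is essentially the best possible in polynomial time. Every
constant factor below $\sqrt2$ is NP-hard when $k=o(\log n)$, and the order of the
error is optimal when $k$ is a power of $n$ below $\sqrt n$. By contrast,
alignment over the indefinite orthogonal group is NP-hard to approximate within
any constant factor.
\end{abstract}

\section{Introduction}

Latent space models describe a network by placing each vertex at an unobserved
point and letting the geometry of these points govern the edges. In the random dot
product graph \citep[RDPG;][]{YS07,Ath18}, edge probabilities are inner products
of the latent positions. In its generalization \citep[GRDPG;][]{RD22}, they are
indefinite inner products. The latent positions are usually estimated by the
adjacency spectral embedding \citep[ASE;][]{Sus12}. Since tasks such as exact
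clustering require every vertex to be placed accurately, the error is often
measured in the two-to-infinity norm \citep{Lyz14,CTP19}.

Latent positions are identifiable only up to a group of linear maps, so they must
be aligned before they are compared. In establishing minimax lower bounds for the
GRDPG, \citet{YL23} examined how this should be done. They showed that minimizing
over the indefinite orthogonal group does not produce a distance, and they
obtained a distance $\dt$ by aligning spectral representatives over a compact
subgroup. They also noted that the optimal alignment is not easy to find, and used
the Frobenius alignment in its place in their experiments.

The distance $\dt$ is meant to compare two network distributions, yet it refers to
the dimension $d$ in which the latent positions are written. The same
distributions arise if we append columns of zeros, which is how embeddings of
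different dimensions are compared \citep{TL26}. It is natural to ask whether the
distance notices these columns, and how many are needed before it settles down.
For the Frobenius norm, zero columns make no difference. To our knowledge, the
question has not been studied for the two-to-infinity norm.

In this paper, we show that zero columns do matter, and we determine their
worst-case effect up to constants (Theorem~\ref{thm:gap}). There are two
thresholds. With $o(\log n)$ extra columns, the distance can still be nearly
$\sqrt2$ times its limit, while $\omega(\log n)$ columns bring it within a factor
$1+o(1)$, however large $d$ may be. The limit is always attained with $\sqrt n$
columns, and this order is necessary. The same thresholds govern computation. The
limit is the value of a semidefinite program, and Theorem~\ref{thm:hard} shows
that, under standard complexity assumptions, efficient algorithms cannot do
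essentially better than to use that value. Finally, the indefinite alignment that
\citet{YL23} set aside on geometric grounds is NP-hard to approximate within any
constant (Theorem~\ref{thm:indef}), which is a second reason to prefer their
distance.

The closest earlier work concerns the factor $\sqrt2$, for which we claim no
novelty. \citet{AKD22} obtain a $\sqrt2$-approximation for the Procrustes problem
with the \emph{sum} of the row norms, by taking the polar factor of the solution
to a convex relaxation. Our bound in the absence of padding uses the same
rounding. In quantum information, \citet{KSW08} pass from unitaries to
contractions by enlarging the ambient space, and \citet{vE23} found that a factor
$\sqrt2$ can be lost when the space is held fixed. \citet{BLP26} give an example
in which padding shortens a geodesic distance between low-rank correlation
matrices. On the computational side, \citet{Jasa25} study the Frobenius alignment
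as a substitute for spectral and robust alignments, and \citet{Shu26} proves that
the unbalanced Frobenius problem is NP-hard.

Our upper bounds are related to exact \citep{Bar95,Pat98} and approximate
\citep{SYZ08} rank reduction for semidefinite programs, and to the sharp
Johnson--Lindenstrauss lemma of \citet{Jain26}. The approximate results do not
apply directly, because they distort the configurations being embedded. Here both
configurations must stay exactly rigid, and only their relative position may
change.

\paragraph{Notation.}
We write $\|x\|$ for the Euclidean norm of a vector, and $\|M\|$, $\|M\|_F$ and
$\|M\|_*$ for the spectral, Frobenius and nuclear norms of a matrix. The largest
Euclidean norm of a row of $M$ is $\|M\|_{\tti}$. The orthogonal group is
$\bbO_d$, the projection onto a subspace $\calZ$ is $\Pi_{\calZ}$, the standard
basis vectors are $e_1,e_2,\dots$, and $[n]=\{1,\dots,n\}$. A square matrix is a
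\emph{contraction} if its spectral norm is at most $1$, and its \emph{defect} is
then the number of its singular values below $1$. The letters $c$ and $C$ stand
for positive universal constants, which may differ between appearances, and
$a\asymp b$ means $cb\le a\le Cb$. An algorithm approximates a quantity $\delta$
within a factor $\rho$ if, given rational input, it returns a number in
$[\delta,\rho\delta]$.

\section{Low-rank Models and Padded Embeddings}
\label{sec:setup}

Let $d=p+q$ and $I_{p,q}=I_p\oplus(-I_q)$.

\begin{definition}[GRDPG; \citealp{RD22}]
Let $\calX_n^{(p,q)}$ be the set of $X\in\R^{n\times d}$ of full column rank such
that $P=XI_{p,q}X^T$ has entries in $[0,1]$. The GRDPG with latent positions $X$
and signature $(p,q)$ joins each pair $i<j$ independently with probability
$P_{ij}$. The RDPG is the case $q=0$.
\end{definition}

The matrix $P$ determines $X$ up to the group
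$\bbO_{p,q}=\{Q:QI_{p,q}Q^T=I_{p,q}\}$. Write
$P=U\Lambda^{1/2}I_{p,q}\Lambda^{1/2}U^T$, where $U$ has orthonormal columns and
$\Lambda$ is positive and diagonal. We call $X$ \emph{canonical} if
$X=U\Lambda^{1/2}W$ for some $W\in\bbO_d\cap\bbO_{p,q}=\bbO_p\times\bbO_q$. When
$q=0$, every $X$ is canonical. For canonical $X$ and $Y$, the distance of
\citet{YL23} between the corresponding equivalence classes is
\[
\dt([X],[Y])=\min_{W\in\bbO_p\times\bbO_q}\|X-YW\|_{\tti}.
\]

\begin{definition}[Padded distance]
For any $X\in\R^{n\times d}$, let $X^{[k]}$ be obtained by appending $k$ zero
columns to the block of the first $p$ columns, and $k$ more to the block of the
last $q$ columns. Define
\[
\delta_k(X,Y)=\min_{W\in\bbO_{p+k}\times\bbO_{q+k}}\|X^{[k]}-Y^{[k]}W\|_{\tti},
\qquad
\delta_\infty(X,Y)=\inf_{k\ge0}\delta_k(X,Y).
\]
\end{definition}

Thus $\delta_0\ge\delta_1\ge\cdots$, and $\delta_0=\dt$ for canonical arguments.
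When $q=0$, the second block plays no role. We write $x_i$ and $y_i$ for the rows
of $X$ and $Y$, viewed as column vectors, and often describe $(X,Y)$ by listing
the pairs $(x_i,y_i)$. For $M\in\R^{d\times d}$, let
\begin{equation}\label{eq:f}
f_i(M)=\|x_i\|^2+\|y_i\|^2-2x_i^TMy_i=\|x_i-My_i\|^2+y_i^T(I-M^TM)y_i .
\end{equation}

\begin{lemma}\label{lem:defect}
$\delta_k^2(X,Y)$ is the minimum of $\max_if_i(M)$ over $M=M_+\oplus M_-$, where
$M_+\in\R^{p\times p}$ and $M_-\in\R^{q\times q}$ are contractions of defect at
most $k$.
\end{lemma}
\begin{proof}
It suffices to treat one block. If $W\in\bbO_{p+k}$ has upper left $p\times p$
block $M$, then $\|(x,0)-W(y,0)\|^2=\|x\|^2+\|y\|^2-2x^TMy$. Moreover
$I-M^TM=B^TB$, where $B$ is the $k\times p$ block below $M$, so $M$ is a
contraction of defect at most $k$. Conversely, let $M$ be such a contraction. By
the singular value decomposition, we may take it to be diagonal and nonnegative.
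Pair each coordinate having singular value $\sigma<1$ with a new coordinate, and
rotate their plane through the angle $\arccos\sigma$. This extends $M$ to an
element of $\bbO_{p+k}$.
\end{proof}

\begin{observation}\label{obs:sdp}
$\delta_\infty^2(X,Y)$ is the value of the semidefinite program
\begin{equation}\label{eq:sdp}
\min\Big\{\max_if_i(M_+\oplus M_-):\ \|M_+\|\le1,\ \|M_-\|\le1\Big\}.
\end{equation}
Moreover, with $\mu$ ranging over the probability vectors on $[n]$,
\[
\delta_\infty^2(X,Y)=\max_\mu\min_{W\in\bbO_p\times\bbO_q}
\sum_i\mu_i\|x_i-Wy_i\|^2 .
\]
\end{observation}
\begin{proof}
The condition on the defect is vacuous once $k\ge\max\{p,q\}$, which gives the
first claim. For the second, apply the minimax theorem to $\sum_i\mu_if_i(M)$, and
recall that an affine function on the contractions is minimized at an orthogonal
matrix.
\end{proof}

The last step also explains why padding has no effect under the Frobenius norm,
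where the objective is the affine function $\sum_if_i(M)$. For a maximum of affine
functions, we must instead round a contraction to one of small defect. The next
observation converts an additive rounding error into a multiplicative one.

\begin{observation}\label{obs:key}
Let $t\ge0$. If $|x_i^T(M'-(1+t)M)y_i|\le t\|x_i\|\|y_i\|$, then
$f_i(M')\le(1+t)f_i(M)$.
\end{observation}
\begin{proof}
We have
$(1+t)f_i(M)-f_i(M')=t(\|x_i\|^2+\|y_i\|^2)+2x_i^T(M'-(1+t)M)y_i$, which is at
least $t(\|x_i\|-\|y_i\|)^2$.
\end{proof}

\section{Main Results}
\label{sec:results}

We measure the dependence on the dimension that remains after $k$ columns have
been added by
\[
\Gamma(n,k)=\sup\frac{\delta_k(X,Y)}{\delta_\infty(X,Y)},
\]
where the supremum is over all signatures $(p,q)$ and all inequivalent canonical
$X,Y\in\calX_n^{(p,q)}$. Define
\[
\psi(n,k)=\min\left\{1,\ \sqrt{\frac{\log\big(e+n/(k+1)^2\big)}{k+1}}\right\}.
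\]

\begin{theorem}\label{thm:gap}
Let $n\ge4$ and $k\ge0$.
\begin{enumerate}
\item[(i)] $\Gamma(n,0)=\sqrt2$, and for $k\ge1$,
\[
\tfrac1{64}\,n^{-1/k}\le2-\Gamma(n,k)^2\le576\,n^{-1/k}.
\]
\item[(ii)] $\Gamma(n,k)-1\le C\psi(n,k)$. If $n\ge C(k+1)^2$, then also
$\Gamma(n,k)-1\ge c\,\psi(n,k)$.
\item[(iii)] If $n<(k+1)^2$, then $\Gamma(n,k)=1$.
\end{enumerate}
The upper bounds on $\delta_k/\delta_\infty$ hold for all real matrices $X$ and
$Y$. The lower bounds on $\Gamma$ are realized by RDPGs whose edge probabilities
all lie in $[1/3,5/9]$.
\end{theorem}
\begin{proof}
For the upper bounds, we multiply a solution of Equation~\eqref{eq:sdp} by $1+t$,
truncate its singular values at $1$, and push all but $k$ of the others to $1$
while controlling $n$ bilinear forms. Observation~\ref{obs:key} then applies. For
the lower bounds, we choose pairs of unit vectors that detect every contraction of
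small defect. Appendices~\ref{app:upper} and~\ref{app:lower} give the two
arguments in full.
\end{proof}

\begin{corollary}
For $0<\epsilon\le c$ and $n\ge4$, the least $k$ for which
$\Gamma(n,k)\le1+\epsilon$ satisfies
\[
k\asymp\min\big\{\sqrt n,\ \epsilon^{-2}\log(e+\epsilon^4n)\big\}.
\]
\end{corollary}
\begin{proof}
Let $L=\log(e+\epsilon^4n)$. If $k+1\ge A\epsilon^{-2}L$ with $A\ge1$, then
$\psi(n,k)\le\epsilon/\sqrt A$. Together with parts (ii) and (iii), this gives the
upper bound. If $k+1\le a\min\{\sqrt n,\epsilon^{-2}L\}$ with $a\le1$, then
$\log(e+n/(k+1)^2)\ge\log(e+\epsilon^4n/L^2)\ge cL$, so
$\psi(n,k)\ge\min\{1,c\epsilon/\sqrt a\}$. For small $a$ and $\epsilon$, part (ii)
gives $\Gamma(n,k)>1+\epsilon$. Finally, the least $k$ is positive by part (i).
\end{proof}

\subsection{Examples and Applications}
\label{sec:examples}

The full factor $\sqrt2$ already occurs for stochastic block models. Let every row
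of $X$ and $Y$ be one of $(2,\pm1)/3$, and suppose that all four combinations of
signs occur among the pairs $(x_i,y_i)$. These are two-block models with the same
connection probabilities and crossing partitions. In the plane, their distance is
$2/3$. Given a third coordinate, we may turn one community axis through a right
angle, and the distance falls to $\sqrt2/3$. Both values follow from
Lemma~\ref{lem:lift} below, applied to the scalar pairs $(1,1)$ and $(1,-1)$.

The situation is much better when the distance is small compared with the spread
of the latent positions in every direction.

\begin{proposition}\label{prop:polar}
Let $M$ solve Equation~\eqref{eq:sdp}, let $W\in\bbO_p\times\bbO_q$ be a blockwise
polar factor of $M$, and let $\lambda_d>0$ be the smallest eigenvalue of $Y^TY$.
Then
\[
\delta_\infty^2\le\delta_0^2\le\|X-YW^T\|_{\tti}^2\le
\Big(1+\min\Big\{1,\frac{n\delta_\infty^2}{\lambda_d}\Big\}\Big)\delta_\infty^2 .
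\]
\end{proposition}
\begin{proof}
Let $\sigma$ be the smallest singular value of $M$ and
$t=(1-\sigma)/(1+\sigma)\le1$. Then $\|W-(1+t)M\|\le t$, so
Observation~\ref{obs:key} gives $f_i(W)\le(1+t)\delta_\infty^2$. Summing
Equation~\eqref{eq:f} over $i$ gives
$n\delta_\infty^2\ge\operatorname{tr}\big((I-M^TM)Y^TY\big)\ge\lambda_d(1-\sigma^2)
\ge\lambda_dt$.
\end{proof}

Consider the sparse GRDPG of \citet{RD22}, with fixed $d$ and sparsity factor
$\rho_n$. As recalled in Section~3.3 of \citet{YL23}, there is a constant $b$ such
that if $n\rho_n=\omega(\log^{4b}n)$, then the ASE has error
$O_{\bbP}(n^{-1/2}\log^bn)$, while $\lambda_d$ is of order $n\rho_n$.
Proposition~\ref{prop:polar} therefore evaluates the loss of the ASE with relative
error $O_{\bbP}(\log^{2b}n/(n\rho_n))=o_{\bbP}(1)$, and it brackets the loss from
both sides.

The Frobenius alignment, on the other hand, has no constant-factor guarantee. Take
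the scalar pair $(1,1)$ together with $m\ge4$ copies of $(2,-2)/\sqrt m$, and apply
Lemma~\ref{lem:lift} with $R=1$ to obtain RDPGs on $n=2m+2$ vertices. Then $X^TY$
is diagonal with signs $(+,-)$, so the Frobenius alignment is $\diag(1,-1)$. Its
two-to-infinity error is $2/3$, whereas that of the identity is $4/(3\sqrt m)$.
This ratio of order $\sqrt n$ is the largest possible, since
$\|\cdot\|_{\tti}\le\|\cdot\|_F\le\sqrt n\|\cdot\|_{\tti}$.

Finally, padding each block to $2n$ columns extends $\delta_\infty$ to a distance
between symmetric $n\times n$ matrices of arbitrary ranks and signatures. Given an
estimate $\hat X$ of any dimension, let $\check X$ be a $\delta_\infty$-nearest
point in a compact parameter set of signature $(p,q)$ that contains $X$. Then
$\dt([\check X],[X])\le2\sqrt2\,\delta_\infty(\hat X,X)$. Hence the minimax lower
bound of \citet{YL23} remains valid when the estimator may choose its own
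dimension and the alignment may use any amount of padding.

\subsection{Computing the Distance}

The program in Equation~\eqref{eq:sdp} can be solved to any prescribed number of
digits in polynomial time. By Theorem~\ref{thm:gap}, it approximates $\delta_k$
within a factor $\min\{\sqrt2,1+C\psi(n,k)\}$, and it computes $\delta_k$ when
$k\ge\sqrt n$, in both cases up to numerical precision. Our second result shows
that these guarantees are tight on either side of $k\asymp\log n$. The Gap
Exponential Time Hypothesis (Gap-ETH) is recalled in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
The following hold even for RDPGs whose edge probabilities all lie in $[1/3,5/9]$.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,\sqrt2-1)$ there is $c_\epsilon>0$ such that,
for any $k=k(n)\le c_\epsilon\log n$, it is NP-hard to approximate $\delta_k$
within a factor $\sqrt2-\epsilon$. In particular, this holds for $\dt$.
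\item[(ii)] Let $k(n)\le c\sqrt n$ be computable in time polynomial in $n$, with
$k(n+1)-k(n)\in\{0,1\}$. Suppose that $\delta_{k(n)}$ can be approximated in
polynomial time within a factor $1+c\,\psi(n,k(n))$. If $k(n)\ge n^{\Omega(1)}$,
then $\mathrm P=\mathrm{NP}$. If $k(n)=\omega(\log n)$, then Gap-ETH is false.
\end{enumerate}
\end{theorem}
\begin{proof}
For part (i), we use the fact that a subspace along which both configurations are
thin can take the place of zero columns. We show that it is hard to distinguish a
thin subspace of dimension of order $\log n$ from the absence of any thin
direction. For part (ii), we force the alignment to be close to a diagonal sign
matrix, which encodes a truth assignment. See Appendix~\ref{app:hard}.
\end{proof}

\subsection{Indefinite Alignment}

The first candidate for a distance considered by \citet{YL23} is
\[
\ell(X,Y)=\inf_{Q_1,Q_2\in\bbO_{p,q}}\|XQ_1-YQ_2\|_{\tti},
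\]
which they evaluate numerically in a small example (see their Appendix~B). For
this quantity there is no counterpart to the factor $\sqrt2$.

\begin{theorem}\label{thm:indef}
For $X,Y\in\calX_n^{(1,d-1)}$, with $d$ part of the input, it is NP-hard to
approximate $\ell(X,Y)$ within any constant factor. The same holds for the
one-sided loss $\inf_{Q\in\bbO_{1,d-1}}\|X-YQ\|_{\tti}$.
\end{theorem}

The proof is in Appendix~\ref{app:indef}.

\section{Discussion}

We have shown that the two-to-infinity distance between latent positions depends
on the dimension in which they are aligned, and we have found the worst-case size
of this dependence. Since it never exceeds a factor $\sqrt2$, it leaves minimax
rates intact. It matters when the value of the distance is of interest, and it
determines how well that value can be computed. The limit $\delta_\infty$ depends
only on the two probability matrices, compares models of different ranks, and can
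be computed efficiently, so it is a convenient substitute for $\dt$.

Our results are least precise when $k=\alpha\log n$ for fixed $\alpha$.
Theorem~\ref{thm:gap} shows that $\Gamma(n,k)$ then stays away from both $1$ and
$\sqrt2$, but we have not identified its limit, and Theorem~\ref{thm:hard} covers
only small $\alpha$. We also do not know whether Gap-ETH can be replaced by
$\mathrm P\ne\mathrm{NP}$ in Theorem~\ref{thm:hard}(ii). On the statistical side,
Proposition~\ref{prop:polar} does not describe the typical value of
$\delta_0/\delta_\infty$ for an embedding whose error is comparable to
$\sqrt{\lambda_d/n}$, as may happen when $d$ grows or the network is very sparse.

\appendix

\section{Theorem~\ref{thm:gap}: Upper Bounds}
\label{app:upper}

We will repeatedly use the following consequence of the Cauchy--Schwarz
inequality. If a bound of the form $|u^TEv|\le t\|u\|\|v\|$ holds for each block of
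a block diagonal matrix $E$, with $u$ and $v$ restricted to that block, then it
holds for $E$.

\begin{lemma}\label{lem:round}
Let $B$ be a contraction and let $u_i,v_i$, $i\in[n]$, be vectors. For each of the
following values of $t$, there is a contraction $B'$ of defect at most $k$ such
that $|u_i^T(B'-B)v_i|\le t\|u_i\|\|v_i\|$ for all $i$:
\begin{enumerate}
\item[(a)] $t=1$;
\item[(b)] $t=0$, if $n<(k+1)^2$;
\item[(c)] $t=C\sqrt{\log(e+n/(k+1)^2)/(k+1)}$;
\item[(d)] $t=1-n^{-1/k}/64$, if $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $u_i$ and $v_i$ are unit vectors. After changing the bases for
the $u_i$ and the $v_i$ separately, $B=I\oplus B_0$, where $B_0$ is diagonal with
entries in $[0,1)$ and its size $r$ is the defect of $B$. We alter only $B_0$, so
we restrict $u_i$ and $v_i$ to this block, which does not increase their norms.
Suppose $r>k$.

(a) Take $B'=I$.

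(b) We argue as in \citet{Bar95} and \citet{Pat98}. Since $r^2>n$, some nonzero
$H\in\R^{r\times r}$ has $u_i^THv_i=0$ for all $i$. Move from $B_0$ in the
direction $H$ until the norm reaches $1$. This lowers the defect, and we repeat
until it is at most $k$.

(c) Let $D=I-B_0$, so that $0\prec D\preceq I$. Apply Lemma~\ref{lem:color} to the
vectors $D^{1/2}u_i$ and $D^{1/2}v_i$ to obtain a symmetric contraction $A$, and
set $B_1=B_0+D^{1/2}AD^{1/2}$. Then
\[
B_1\succeq2B_0-I\succeq-I,\qquad I-B_1=D^{1/2}(I-A)D^{1/2}\succeq0 .
\]
The last matrix has a kernel of dimension at least $2^{-13}r$. Thus $B_1$ is a
contraction of defect at most $(1-2^{-13})r$, and each bilinear form has changed by
at most $C\sqrt{\log(e+n/r^2)/r}$. Repeat this step, including the change of bases,
until the defect is at most $k$. The defects at which a step is taken decrease at
least geometrically and are all at least $k+1$. Summing the changes gives the claim.

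(d) Let $a=n^{-1/k}/16$, so that $t=1-a/4$. Replace each entry of $B_0$ that is at
least $a/4$ by $1$, which incurs an error of norm at most $t$ on that block. The
remaining block has norm below $a/4$. Let $m$ be its size. If $m\le k$, leave it
unchanged. Otherwise replace it by $O\Pi$, where $O$ is uniform on $\bbO_m$ and
$\Pi$ is an independent uniform projection of rank $m-k$. This matrix has defect
$k$. By a union bound, it suffices to show for unit $u,v\in\R^m$ that
\begin{equation}\label{eq:tail}
\bbP\big(|u^TO\Pi v|>1-a/2\big)<1/n .
\end{equation}
The vector $w=O\Pi v/\|\Pi v\|$ is uniform on the sphere and independent of $\Pi$.
The event in Equation~\eqref{eq:tail} forces both $\|(I-\Pi)v\|^2\le a$ and
$\|(I-uu^T)w\|^2\le a$. The squared projection of a uniform unit vector onto a
fixed subspace of dimension $j<m$ is at most $a$ with probability at most
$(eam/j)^{j/2}$ \citep[Lemma~2.2]{DG03}. Taking $j=k$ and $j=m-1$, and using
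$(m/k)^k\le e^{m-k}$ and $2e^2a<1$, we bound the probability by
\[
(eam/k)^{k/2}(2ea)^{(m-1)/2}\le\sqrt e\,(\sqrt2\,ea)^k(2e^2a)^{(m-1-k)/2}
\le\frac{\sqrt e}{4^kn}<\frac1n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds on $\Gamma$]
Let $M=M_+\oplus M_-$ solve Equation~\eqref{eq:sdp}, and let $t$ be any of the
values in Lemma~\ref{lem:round}. In its singular bases, write $M_+=S_1\oplus S_2$,
where $S_1$ contains the singular values above $1/(1+t)$ and $S_2$ contains the
others. Then $\|I-(1+t)S_1\|\le t$, and $B=(1+t)S_2$ is a contraction. Apply
Lemma~\ref{lem:round} to $B$ and the corresponding parts of $x_i$ and $y_i$, and
put $M_+'=I\oplus B'$. Construct $M_-'$ in the same way. Both have defect at most
$k$, and $M'=M_+'\oplus M_-'$ satisfies the hypothesis of Observation~\ref{obs:key}
for every $i$. Lemma~\ref{lem:defect} now gives
$\delta_k^2\le(1+t)\delta_\infty^2$. The four values of $t$ yield all of the upper
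bounds on $\Gamma$ in Theorem~\ref{thm:gap}.
\end{proof}

\section{Theorem~\ref{thm:gap}: Lower Bounds}
\label{app:lower}

In this appendix and the next, $q=0$. We first show that arbitrary configurations
can be turned into latent positions without changing any ratio of padded
distances.

\begin{lemma}\label{lem:lift}
Let $X,Y\in\R^{n\times d}$ have full column rank and rows of norm at most $R$. Let
$X',Y'\in\R^{2n\times(d+1)}$ consist of the pairs
\[
\Big(\frac{(2R,\,sx_i)}{3R},\ \frac{(2R,\,sy_i)}{3R}\Big),
\qquad i\in[n],\quad s\in\{-1,1\}.
\]
Then $X'$ and $Y'$ are RDPG latent positions with edge probabilities in
$[1/3,5/9]$, and $\delta_k(X',Y')=\delta_k(X,Y)/(3R)$ for all $k$.
\end{lemma}
\begin{proof}
The rank and the inner products are immediate. Alignments of the form $1\oplus W$
show that $3R\,\delta_k(X',Y')\le\delta_k(X,Y)$. Conversely, regard $x_i$ and $y_i$
as vectors in $\R^{d+k}$, and let $W'\in\bbO_{1+d+k}$ have upper left entry $w$ and
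complementary diagonal block $A$. The singular values of $A$ are $1,\dots,1,|w|$,
so a polar factor $W$ of $A$ has $\|W-A\|\le1-w$. Averaged over $s$ and multiplied
by $9R^2$, the squared error of $W'$ on the pairs indexed by $i$ is
\[
8R^2(1-w)+\|x_i\|^2+\|y_i\|^2-2x_i^TAy_i\ \ge\ 6R^2(1-w)+\|x_i-Wy_i\|^2 .
\]
Maximizing over $i$ proves the reverse inequality.
\end{proof}

Repeating a pair changes no $\delta_k$, so any example with at most $n/2$ pairs
yields RDPGs on exactly $n$ vertices. All of the configurations below span their
ambient spaces.

\begin{proof}[Proof of the lower bounds on $\Gamma$]
Each example consists of unit vectors, so $M=0$ shows that $\delta_\infty^2\le2$.
The scalar pairs $(1,1)$ and $(1,-1)$ have $\delta_0=2$, which gives
$\Gamma(n,0)=\sqrt2$.

Next let $k\ge1$ and $\zeta=12(2/n)^{1/(2k)}$, so that $2\zeta^2\le576n^{-1/k}$. We
may assume that $\zeta<1$. By Lemma~\ref{lem:nets}(a), the unit sphere of
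$\R^{k+1}$ has a $\zeta$-net $\calN$ with $|\calN|^2\le n/2$. Take all pairs in
$\calN\times\calN$. For any $W\in\bbO_{2k+1}$, counting dimensions gives a unit
vector $y\in\R^{k+1}$ with $Wy\in\R^{k+1}$. Choose $x',y'\in\calN$ within $\zeta$
of $-Wy$ and $y$, respectively. Then
\[
\|x'-Wy'\|^2=4-\|x'+Wy'\|^2\ge4-4\zeta^2 .
\]
Hence $\Gamma(n,k)^2\ge2-2\zeta^2$, which completes part (i).

For part (ii), let $d=2(k+1)$ and let $C_0$ be as in Lemma~\ref{lem:nets}(c).
Suppose that $n\ge2C_0d^2$, and let $s\ge1$ be the largest integer with $s\le d$
and $2d^2C_0^s\le n$. Then $\sqrt{s/d}\asymp\psi(n,k)$. With $\calT\subset\R^d$ as
in that lemma, take the pairs $(w,e_j)$ for $w\in\calT$ and $j\in[d]$. A
contraction $M$ of defect at most $k$ has $\|M\|_F^2\ge d/2$, so
$\|Me_j\|\ge1/\sqrt2$ for some $j$. For a suitable $w\in\calT$, the pair $(w,e_j)$
then has
\[
f(M)=2-2w^TMe_j\ge2+\frac{\sqrt2}{3}\sqrt{s/d}.
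\]
Lemma~\ref{lem:defect} gives $\Gamma(n,k)^2\ge1+\frac15\sqrt{s/d}$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

We use two standard hardness results. A \emph{label cover} instance consists of a
biregular bipartite graph $(\calU,\calV,E)$, an alphabet $\Sigma$, and maps
$\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling of the vertices satisfies the edge
$e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The value of the
instance is the largest fraction of edges that a labeling satisfies. A
\emph{3SAT-5} formula has three distinct variables in each clause, and each
variable occurs in five clauses.

\begin{theorem}[\citealp{ALMSS98,Raz98,Fei98}]\label{thm:pcp}
(a) For each $\nu>0$, there is an alphabet $\Sigma$ for which it is NP-hard to
distinguish label cover instances of value $1$ from those of value at most $\nu$.
(b) There is $\eta\in(0,1)$ for which it is NP-hard to distinguish satisfiable
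3SAT-5 formulas on $N$ variables from those in which every assignment violates at
least $\eta N$ clauses.
\end{theorem}

We use Gap-ETH \citep{Din16,MR17} in its bounded-occurrence form: for some
$\eta>0$, the problem in part (b) cannot be solved in time $2^{o(N)}$. We fix
$\eta$ small enough for both statements. By Lemma~\ref{lem:lift} with a rational
$R$, it is enough to construct hard instances without regard to edge
probabilities.

\subsection{Hiding a Thin Subspace}

For $m=1$, the next lemma recovers the inapproximability of the width of a point
set, due to \citet{Bri02}. We need $m$ as large as a multiple of $\log n$, with a
gap that does not deteriorate as $m$ grows. The encoding is in the spirit of
\citet{BR95}, and the use of correlated sampling to round many assignments at once
follows \citet{DS14}.

\begin{lemma}\label{lem:thin}
For each $\zeta\in(0,1)$ there is $\nu>0$ with the following property. Given a
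label cover instance and an integer $m\ge1$, one can construct a spanning set
$\calA\subset\R^D$ of rational vectors, in time $|E|^{O(1)}K^m$ with $K$ depending
only on $\zeta$ and $\Sigma$, such that:
\begin{enumerate}
\item[(a)] if the value is $1$, then some $m$-dimensional subspace $\calZ$ has
$\|\Pi_{\calZ}a\|\le1$ for all $a\in\calA$;
\item[(b)] if the value is at most $\nu$, then
$\|z\|\le\zeta\max_{a\in\calA}a^Tz$ for all $z\in\R^D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=\lceil16/\zeta^2\rceil$ and $\nu=L^{-2}$. We may assume that
$|\calU|=|\calV|=h^2$ for an integer $h$. Indeed, replacing the vertices on each
side by equal numbers of copies, and each edge by all edges between the copies of
its ends, preserves the value.

For $z=(z_w)_{w\in\calU\cup\calV}$ with $z_w\in\R^\Sigma$, put $g_u=Lhz_u$ for
$u\in\calU$ and $g_v=hz_v$ for $v\in\calV$. Writing $\E_e$ for the average over
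edges $e=(u,v)$, biregularity gives
\begin{equation}\label{eq:norm}
\|z\|^2=\E_e\big(\|g_v\|^2+L^{-2}\|g_u\|^2\big).
\end{equation}
Let $\pi_e$ act on $\R^\Sigma$ by summing over preimages, and define
\[
\phi_e(z)=\max\big\{\|g_u\|_1,\ \|g_v\|_1,\ L\|g_v-\pi_eg_u\|_1\big\}.
\]
Then $\phi_e(z)=\max_{b\in F_e}b^Tz$ for a symmetric set $F_e$ of at most
$3\cdot2^{|\Sigma|}$ integer vectors.

Now let $\R^D$ be the space of tuples $z=(z^1,\dots,z^m)$ of such vectors, with the
norm $\Phi(z)=\max_e(\sum_j\phi_e(z^j)^2)^{1/2}$. Let $\calA$ consist of all
$(\beta_1b_1,\dots,\beta_mb_m)$, where $b_1,\dots,b_m$ lie in a common $F_e$ and
$\beta$ lies in the rational $1/2$-net of the unit sphere of $\R^m$ given by
Lemma~\ref{lem:nets}(b). This set can be listed in the stated time, and
\begin{equation}\label{eq:Phi}
\tfrac12\Phi(z)\le\max_{a\in\calA}a^Tz\le\Phi(z).
\end{equation}
In particular, $\calA$ spans $\R^D$.

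(a) Given a labeling that satisfies every edge, define $z^*$ by letting $g_w$ be the
indicator of the label of $w$. Then $\phi_e(z^*)=1$ for all $e$, and $\|z^*\|\ge1$.
On $\calZ=\{(\beta_1z^*,\dots,\beta_mz^*):\beta\in\R^m\}$ we therefore have
$\Phi(z)\le\|z\|$, and Equation~\eqref{eq:Phi} gives the claim.

(b) Suppose that $\Phi(z)\le1$. Put $\alpha_{wj}=\|g_w^j\|_1$, so that
$\sum_j\alpha_{wj}^2\le1$ for each vertex $w$. Let $\omega_{ej}$ be the probability
that independent labels with laws $|g_u^j|/\alpha_{uj}$ and $|g_v^j|/\alpha_{vj}$
satisfy $e$, with $\omega_{ej}=0$ if a denominator vanishes. Then
\begin{equation}\label{eq:edge}
\|g_v^j\|^2=\langle g_v^j,\pi_eg_u^j\rangle+\langle g_v^j,g_v^j-\pi_eg_u^j\rangle
\le\alpha_{uj}\alpha_{vj}\omega_{ej}+\phi_e(z^j)^2/L .
\end{equation}
We construct a random labeling as follows. Draw one sequence $(J_l,T_l)_{l\ge1}$ of
independent uniform points of $[m]\times[0,1]$. Vertex $w$ selects $j=J_l$ for the
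first $l$ with $T_l<\alpha_{wJ_l}^2$, and then independently draws its label from
$|g_w^j|/\alpha_{wj}$. A vertex with all $\alpha_{wj}=0$ is labeled arbitrarily.
The ends of $e$ both select $j$ with probability at least
\[
\frac{\min\{\alpha_{uj}^2,\alpha_{vj}^2\}}
{\sum_{j'}\max\{\alpha_{uj'}^2,\alpha_{vj'}^2\}}
\ge\frac12\min\{\alpha_{uj}^2,\alpha_{vj}^2\}.
\]
Since the value is at most $\nu$, we get
$\E_e\sum_j\min\{\alpha_{uj}^2,\alpha_{vj}^2\}\,\omega_{ej}\le2\nu$. By the
Cauchy--Schwarz inequality,
\[
\E_e\sum_j\alpha_{uj}\alpha_{vj}\omega_{ej}
\le\sqrt{2\nu}\,\Big(\E_e\sum_j\max\{\alpha_{uj}^2,\alpha_{vj}^2\}\Big)^{1/2}
\le2\sqrt\nu .
\]
Equations~\eqref{eq:norm} and~\eqref{eq:edge} now give
$\|z\|^2\le2\sqrt\nu+L^{-1}+L^{-2}\le4/L\le\zeta^2/4$. The claim follows from
homogeneity and Equation~\eqref{eq:Phi}.
\end{proof}

\subsection{Logarithmic Padding}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
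Fix a rational $\zeta\in(0,1/4)$ with $(2-4\zeta)/\sqrt2>\sqrt2-\epsilon$. Take
$\nu$ from Lemma~\ref{lem:thin} and $\Sigma$ from Theorem~\ref{thm:pcp}(a). Given a
label cover instance, let $m=\lceil\log|E|\rceil+1$, and construct
$\calA\subset\R^D$. Let $\calN$ be a rational $\zeta$-net of the unit sphere of
$\R^m$. In $\R^m\oplus\R^D$, take all pairs in $\calN\times\calN$, together with the
pairs $(a,a)$ for $a\in\calA$. The construction takes polynomial time, and the
number of vertices after Lemma~\ref{lem:lift} satisfies
$c_\epsilon\log n\le m-1$ for some $c_\epsilon>0$.

Suppose the value is $1$. Let $W$ exchange $\R^m$ and $\calZ$ isometrically and fix
the orthogonal complement of their sum. Pairs of the first kind have error
$\sqrt2$, and $\|a-Wa\|=\sqrt2\|\Pi_{\calZ}a\|\le\sqrt2$. Hence
$\delta_k\le\delta_0\le\sqrt2$.

Suppose the value is at most $\nu$, and let $k\le m-1$. Consider any
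$W\in\bbO_{m+D+k}$ whose errors are all at most $2$. Some unit $y\in\R^m$ is mapped
by $W$ to a vector that vanishes on the $k$ new coordinates. Write $Wy=x+z$ with
$x\in\R^m$ and $z\in\R^D$. For $a\in\calA$ we have $(Wa)^TWy=0$, so
\[
a^Tz=(a-Wa)^TWy\le2 .
\]
Lemma~\ref{lem:thin}(b) gives $\|z\|\le2\zeta$, and thus $\|x\|\ge1-2\zeta$. Choose
$x',y'\in\calN$ within $\zeta$ of $-x/\|x\|$ and $y$, respectively. Then
$\|x'-Wy'\|\ge1+\|x\|-2\zeta\ge2-4\zeta$. Therefore $\delta_k\ge2-4\zeta$, and an
approximation within $\sqrt2-\epsilon$ distinguishes the two cases.
\end{proof}

\subsection{Superlogarithmic Padding}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Fix a rational $\gamma\in(0,\eta/55)$. Given a 3SAT-5 formula on $N$ variables, with
$N$ large, let $n$ be the least integer with $k(n)=\lfloor\gamma N\rfloor$, and
write $k=k(n)$. If the constant in $k\le c\sqrt n$ is small enough, then
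$n\ge4C_0N^2$. Let $s\ge1$ be the largest integer with $s\le N-1$ and
$4N^2C_0^s\le n$. Since $k\asymp N$, we have $\sqrt{s/N}\asymp\psi(n,k)$. Put
$t=(\gamma/3)\sqrt{s/N}$.

We use two kinds of pairs in $\R^N$. For each $j\in[N]$, take the pairs $(w,e_j)$,
where $w$ ranges over a copy in $e_j^\perp$ of the set $\calT\subset\R^{N-1}$ of
Lemma~\ref{lem:nets}(c). For each clause, with variables $j_1,j_2,j_3$ and signs
$\epsilon_1,\epsilon_2,\epsilon_3\in\{\pm1\}$, take the pair
\[
x=\tfrac12(\epsilon_1e_{j_1}+\epsilon_2e_{j_2}+\epsilon_3e_{j_3}),\qquad
y=\tfrac12(e_{j_1}+e_{j_2}+e_{j_3}).
\]
There are at most $n/2$ pairs in all, so we obtain RDPGs on exactly $n$ vertices.

If $\xi\in\{\pm1\}^N$ satisfies the formula, take $W=\diag(\xi)$. Pairs of the first
kind have squared error $2$. The squared error of a clause is its number of false
literals, which is at most $2$. Hence $\delta_k^2\le2$.

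Now suppose that every assignment violates at least $\eta N$ clauses, and that a
contraction $M$ of defect at most $k$ has $f_i(M)\le2+2t$ for every pair. Pairs of
the first kind give $-w^TMe_j\le t$. By Lemma~\ref{lem:nets}(c), the off-diagonal
part of each column of $M$ then has norm at most $\gamma$. Since $\|M\|_F^2\ge N-k$,
\[
\sum_j(1-M_{jj}^2)\le k+\gamma^2N\le2\gamma N .
\]
Thus at most $11\gamma N$ indices have $|M_{jj}|<0.9$, and they occur in at most
$55\gamma N<\eta N$ clauses. The assignment given by the signs of the $M_{jj}$
therefore violates a clause that contains none of these indices. For that clause,
\[
f(M)\ge\tfrac32+\tfrac32\cdot0.9-3\gamma>2+2t,
\]
a contradiction. By Lemma~\ref{lem:defect}, $\delta_k^2>2+2t$.

The two cases differ by a factor $\sqrt{1+t}\ge1+c\,\psi(n,k)$, and the reduction
takes time polynomial in $n$. If $k(n)\ge n^{\Omega(1)}$, then $n$ is polynomial in
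$N$. If $k(n)=\omega(\log n)$, then $n=2^{o(N)}$. This proves both claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:indef}}
\label{app:indef}

Fix an integer $\rho\ge2$. Apply Lemma~\ref{lem:thin}, with $m=1$ and
$\zeta<1/(8\rho^2)$, to an instance from Theorem~\ref{thm:pcp}(a). Let $d=D+2$ and
$J=I_{1,d-1}$. For $\alpha,s\in\R$ and $b\in\R^D$, write
$v(\alpha,b,s)=(\alpha+s/2,\,b,\,\alpha-s/2)\in\R^d$, so that
\[
v(\alpha,b,s)^TJ\,v(\alpha',b',s')=\alpha s'+s\alpha'-b^Tb' .
\]
Choose an integer $T\ge\max\{24\rho^2,\max_{a\in\calA}\|a\|\}$ of polynomial size.
Take the pair $(e_1,0)$, together with the pairs
\[
x=v(1/T,\ a/T,\ s+T/2),\quad y=v(1/T,\ a/T,\ s),
\qquad a\in\calA\cup\{0\},\quad s\in\{T,2T\}.
\]
Both $X$ and $Y$ have full column rank, and all entries of $XJX^T$ and $YJY^T$ are
nonnegative. A common rational rescaling therefore places them in
$\calX_n^{(1,d-1)}$. We ignore this rescaling, since both losses are homogeneous.
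As $\bbO_{1,d-1}$ is closed under transposition, we may let it act on column
vectors.

Suppose the label cover instance has value $1$, and let $z$ be a unit vector with
$|a^Tz|\le1$ for all $a\in\calA$. The linear map
\[
Q:\ v(\alpha,b,s)\mapsto v(\alpha,\ b+\alpha Tz,\ s+Tz^Tb+\alpha T^2/2)
\]
preserves $2\alpha s-\|b\|^2$, so $Q\in\bbO_{1,d-1}$. The first pair has error $1$.
For the others, $Qy-x=v(0,z,a^Tz)$, whose squared norm is at most $3/2$. Thus the
one-sided loss, and with it $\ell(X,Y)$, is less than $2$.

Suppose instead that the value is at most $\nu$, and that
$\|Q_1x-Q_2y\|\le\rho$ for all pairs. Up to factors from
$\bbO_1\times\bbO_{d-1}$ on either side, $Q_1$ is a hyperbolic rotation with some
parameter $\theta\ge0$. The first pair gives
$\cosh2\theta=\|Q_1e_1\|^2\le\rho^2$, so $\|Q_1^{-1}\|=e^\theta\le\sqrt2\rho$. Hence
$Q=Q_1^{-1}Q_2$ satisfies $\|Qy-x\|\le\sqrt2\rho^2$ for all pairs.

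The vector $v_0=v(1,0,0)$ has $v_0^TJv_0=0$ and $\|v_0\|=\sqrt2$. Write
$Q^{-1}v_0=v(\xi_1,-\xi,\xi_0)$, so that $\|\xi\|^2=2\xi_0\xi_1$. Evaluating
$v_0^TJ(Qy-x)$ gives
\begin{equation}\label{eq:null}
\big|\xi_0/T+\xi^Ta/T+(\xi_1-1)s-T/2\big|\le2\rho^2
\end{equation}
for all $a\in\calA\cup\{0\}$ and $s\in\{T,2T\}$. The two inequalities with $a=0$
imply $|\xi_1-1|\le4\rho^2/T$ and $|\xi_0/T-T/2|\le6\rho^2$. By the choice of $T$,
we have $\xi_1\ge1/2$ and $\xi_0\ge T^2/4$, so $\|\xi\|\ge T/2$. On the other hand,
comparing Equation~\eqref{eq:null} at $a$ and at $0$ gives $\xi^Ta\le4\rho^2T$.
Lemma~\ref{lem:thin}(b) then yields $\|\xi\|\le4\zeta\rho^2T<T/2$, a contradiction.

Thus both losses are at least $\rho$ in the second case and below $2$ in the first.
Since $\rho$ is arbitrary, the theorem follows. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:nets}
Let $0<\zeta<1$.
\begin{enumerate}
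\item[(a)] For $k\ge1$, the unit sphere of $\R^{k+1}$ has a $\zeta$-net of size at
most $(12/\zeta)^k$.
\item[(b)] For fixed $\zeta$, a $\zeta$-net of the unit sphere of $\R^m$ consisting
of rational unit vectors can be listed in time $2^{O(m)}$.
\item[(c)] There is a constant $C_0\ge2$ such that, for $1\le s\le r$, some set
$\calT\subset\R^r$ of at most $rC_0^s$ rational unit vectors satisfies
$\max_{w\in\calT}w^Tz\ge\frac13\sqrt{s/r}\,\|z\|$ for all $z$. It can be listed in
time polynomial in $r$ and $2^s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take a maximal $\zeta$-separated set. The balls of radius $\zeta/2$ about its
points are disjoint and lie in the shell with radii $1\pm\zeta/2$. Comparing volumes
bounds their number by $2(k+1)(1+2/\zeta)^k\le(12/\zeta)^k$.

(b) The grid of spacing $\zeta/(4\lceil\sqrt m\rceil)$ has $2^{O(m)}$ points in the
ball of radius $2$. Normalize the nonzero ones, and use stereographic projection to
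move each by at most $\zeta/2$ to a rational point of the sphere.

(c) Split the coordinates into at most $2r/s$ blocks of size at most $s$, and take a
rational $1/2$-net of the unit sphere of each block. The part of $z$ in some block
has norm at least $\sqrt{s/(2r)}\,\|z\|$, and some point of that block's net has
inner product with $z$ at least half this large.
\end{proof}

The last lemma has the rate of the sharp Johnson--Lindenstrauss lemma of
\citet{Jain26}, and we claim no novelty for that rate. We include a proof of the
form that we need, by the projection method of \citet{Rot17}.

\begin{lemma}\label{lem:color}
Let $u_i,v_i\in\R^r$, $i\in[n]$, have norm at most $1$. There is a symmetric
contraction $A$, having the eigenvalue $1$ with multiplicity at least $2^{-13}r$,
such that
\[
\max_i|u_i^TAv_i|\le C\sqrt{\log(e+n/r^2)/r}.
\]
\end{lemma}
\begin{proof}
For $r$ below any fixed constant we may take $A=I$, so let $r$ be large. We work in
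the space of symmetric $r\times r$ matrices with the Frobenius inner product. Let
$G$ be a standard Gaussian vector in this space. We use three facts. First,
$\E\|G\|\le2\sqrt r$. Second, if $\calK$ is symmetric and convex and $\mathcal S$ is
a symmetric slab, then
$\bbP(G\in\calK\cap\mathcal S)\ge\bbP(G\in\calK)\,\bbP(G\in\mathcal S)$
\citep{Sid67}. Third,
$\bbP(\dist(G,\calK)\ge x)\le e^{-x^2/4}/\bbP(G\in\calK)$ for all $x\ge0$
\citep{Mau91}.

Set $\theta=\sqrt r/4$, $\tau^2=2\log(2+512n/r^2)$ and $m=\lfloor r/4096\rfloor$,
and define
\[
\calB=\{H:\|H\|\le\theta\},\qquad
\calC=\{H:|u_i^THv_i|\le\tau\text{ for all }i\}.
\]
Let $\calN$ be a $1/128$-net, in spectral norm, of the $r\times m$ matrices with
orthonormal columns. By a volume bound, we may take
$|\calN|\le257^{rm}\le e^{r^2/256}$. For $U\in\calN$, let
\[
\calK_U=\calC\cap\{H:\|H\|\le8\sqrt r,\ \|U^THU\|\le8\sqrt m\}.
\]
By the first fact and Markov's inequality, $G$ meets the two norm constraints with
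probability at least $1/2$. Each $u_i^TGv_i$ has variance at most $1$, so the second
fact gives
\[
\bbP(G\in\calK_U)\ge\tfrac12(1-e^{-\tau^2/2})^n\ge\tfrac12e^{-r^2/256}.
\]
By the third fact and a union bound, with probability at least $1-2e^{-r^2/128}$,
\begin{equation}\label{eq:close}
\dist(G,\calK_U)<r/4\quad\text{for all }U\in\calN .
\end{equation}
Also $\|G\|_F\ge r/2$ with probability tending to $1$, since $\|G\|_F^2$ is
chi-squared with $r(r+1)/2$ degrees of freedom. Fix $G$ with both properties, and
let $H^*$ be the nearest point to $G$ in $\calB\cap\calC$. Since $\|H^*\|_F\le r/4$,
we have $\|G-H^*\|_F\ge r/4$.

We claim that more than $m$ eigenvalues of $H^*$ equal $\pm\theta$. If not, choose
$V\in\R^{r\times m}$ with orthonormal columns whose span contains the corresponding
eigenvectors, and $U\in\calN$ with $\|U-V\|\le1/128$. Every $H\in\calK_U$ satisfies
\[
\|V^THV\|\le8\sqrt m+2\cdot8\sqrt r/128\le\theta .
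\]
The origin is interior to both $\calB$ and $\calC$, so $G-H^*=Z+Z'$, where $Z$ and
$Z'$ are outward normals at $H^*$ to $\calB$ and $\calC$, respectively. Thus
$\langle Z,H^*\rangle=\theta\|Z\|_*$. This forces each eigenvector of $Z$ with a
nonzero eigenvalue to be an eigenvector of $H^*$ with eigenvalue $\pm\theta$, so
$Z=VSV^T$ for a symmetric $S$. For $H\in\calK_U$, it follows that
$\langle Z,H\rangle\le\theta\|S\|_*=\langle Z,H^*\rangle$, and also
$\langle Z',H-H^*\rangle\le0$. Hence $\langle G-H^*,H-H^*\rangle\le0$, and so
$\|G-H\|_F\ge\|G-H^*\|_F\ge r/4$. This contradicts Equation~\eqref{eq:close} and
proves the claim.

For one choice of sign, $A=\pm H^*/\theta$ therefore has the eigenvalue $1$ with
multiplicity at least $(m+1)/2\ge2^{-13}r$. It is a symmetric contraction, and
$|u_i^TAv_i|\le4\tau/\sqrt r$ for all $i$, which completes the proof.
\end{proof}

\end{document}
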